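\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}

\title{Local-nonglobal minimizers of quadratic functions\\ and varieties of minimal degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ai, Zhang and Yuan proved that the generalized trust-region subproblem with jointly definite Hessians has at most two local-nonglobal minimizers. We extend this bound to every codimension and determine the varieties on which it holds. Let $X$ be an irreducible projective variety of codimension $c\geq1$ that lies in no hyperplane and has Zariski-dense real points. Let $m(X)$ be the largest number of strict local minimizers that a quadratic function can have on any real affine chart of $X$, or equivalently on the real cone over $X$. If $X$ has minimal degree, then $m(X)=2c+1$, at most $2c$ strict local minimizers are nonglobal, and a strictly convex objective on a suitable chart attains both bounds. Otherwise $m(X)\geq2c+3$, which is best possible for every $c$. Combined with a theorem of Blekherman, Smith and Velasco, this shows that $X$ has the fewest local minimizers its codimension allows if and only if the S-lemma holds on $X$. We also prove a rigidity theorem: a connected real-analytic submanifold of codimension $c\geq1$, lying in no hyperplane, obeys the bound $2c+1$ in all charts only if it is an open piece of a variety of minimal degree.
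\end{abstract}

{\bf Mathematics Subject Classification } 90C20, 90C26, 90C23, 14P05, 14N05

\section{Introduction}
The equality-constrained generalized trust-region subproblem asks for the minimum of a quadratic function on a quadric:
\[
(GTRE)\qquad \min_{x\in\R^N}\{x^TA_0x+2b_0^Tx\ |\ x^TA_1x+2b_1^Tx+c_1=0\}.
\]
It has two unusual properties. Under mild conditions its semidefinite relaxation is exact, by the S-lemma \cite{polik,xws}. And its local minimizers are few, whatever the dimension. We ask which other feasible sets have the second property, and whether the two properties are related.

It is convenient to homogenize. For a locally compact set $S\subseteq\RP^N$, let $\hat S\subseteq\R^{N+1}$ be the union of the lines that represent its points. Given a quadratic form $a$ and a linear form $\ell\neq0$, consider
\[
(P)\qquad \min\{a(z)\ |\ z\in\hat S,\ \ell(z)=1\}.
\]
The feasible set is an \emph{affine chart} of $S$, and the objective is an arbitrary quadratic function on it. Equivalently, $(P)$ minimizes $F=a/\ell^2$ on $S\setminus\{\ell=0\}$. The objective is \emph{strictly convex} if $a$ is positive definite on $\ker\ell$. Put
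\[
m(S)=\sup_{a,\ell}\ \#\{\mbox{strict local minimizers of }(P)\}.
\]
When $S$ is a quadric, $(P)$ is $(GTRE)$.

The study of this count began with Mart\'{\i}nez \cite{martinez}, who showed in 1994 that a sphere or a ball carries at most one local-nonglobal minimizer. Its optimality conditions were completed by Lucidi, Palagi and Roma \cite{lucidi} and by Wang and Xia \cite{wx}. For a general quadric, bounds linear in the dimension were obtained under definiteness assumptions by Taati and Salahi \cite{taati} and by Wang, Song and Xia \cite{wsx}. In 2024, Ai, Zhang and Yuan \cite{azy} settled a conjecture of Song, Wang, Liu and Xia \cite{swlx}: if $A_0+\mu A_1\succ0$ for some $\mu\in\R$, there are at most two local-nonglobal minimizers, and two can occur.

The reach of the first property is known. In this paper a \emph{real variety} is an irreducible variety $X\subset\mathbb{CP}^N$ of codimension $c\geq1$ that lies in no hyperplane and whose real locus $X(\R)$ is Zariski dense. One always has $\deg X\geq c+1$, and $X$ has \emph{minimal degree} when equality holds. Blekherman, Smith and Velasco \cite[Theorem 1.1]{bsv} proved that $X$ has minimal degree if and only if every quadratic form that is nonnegative on $X(\R)$ agrees on $X$ with a sum of squares of linear forms. For a quadric the latter statement is the S-lemma with equality, so we call it the \emph{S-lemma on $X$}.

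Much less is known about the second property. Complex critical points are counted by the Euclidean distance degree \cite{dhost,oss}, but already for quadrics that number grows with the dimension. Varieties of minimal degree also appear in \cite{bsvz}, where the local minima are those of a low-rank sum-of-squares factorization and not those of a function on the variety.

Write $m(X)$ for $m(X(\R))$. Our results are the following.
\begin{itemize}
\item On a real variety of minimal degree, $(P)$ has at most $2c$ strict local-nonglobal minimizers and at most $2c+1$ strict local minimizers (Theorem \ref{th:upper}). For $c=1$ this is the number two of \cite{azy}.
\item On every real variety, some $(P)$ with a strictly convex objective has $2c+1$ strict local minimizers with distinct values. If the degree is not minimal, then $m(X)\geq2c+3$, and this is tight for every $c$ (Theorem \ref{th:lower} and Remark \ref{rm:tight}). In particular $m(X)$ never equals $2c+2$.
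\item Hence $m(X)=2c+1$ if and only if the S-lemma holds on $X$ (Corollary \ref{co:equiv}). In this form, the two properties of $(GTRE)$ are equivalent.
\item The bound forces algebraicity. A connected real-analytic submanifold $M\subset\RP^N$ of codimension $c\geq1$ that lies in no hyperplane has $m(M)\geq2c+1$, with equality only for open pieces of varieties of minimal degree (Theorem \ref{th:rigid}).
\end{itemize}
The upper bound uses the classification of varieties of minimal degree, and for quadrics it rests on the theorem of \cite{azy}. The lower bounds come from one construction, which places two local minimizers next to a point at infinity of a curve.

Section \ref{sec:basic} collects basic properties of $(P)$. Section \ref{sec:upper} proves the upper bound. Section \ref{sec:lower} constructs local minimizers and derives the characterizations.

\textbf{Notation:} We use the same letter for a point or subspace of $\RP^N$ and for a representative in $\R^{N+1}$, and we write $\hat X$ for the cone over $X(\R)$. We put $d=c+1$. A property is \emph{generic} if it holds outside a null set of data. Submanifolds are embedded and have no boundary. An \emph{arc} is a real-analytic submanifold diffeomorphic to an open interval.

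\section{Basic properties of the local minimizers}\label{sec:basic}
A strict local minimizer need not stay strict when the data change, so we work with a more stable object.

\begin{definition}
A \emph{well} of $F=a/\ell^2$ is a nonempty compact set $W\subseteq S\setminus\{\ell=0\}$ such that $\min_WF<\min_{\partial W}F$. Here $\partial W$ is the boundary of $W$ in $S$, and $\min_\emptyset F=+\infty$.
\end{definition}

\begin{lemma}\label{le:wells}
{\bf (i)} Any $k$ strict local minimizers are the minimum points of $k$ disjoint wells. Every well contains a local minimizer, and remains a well after a small change of $(a,\ell)$.

{\bf (ii)} If $F$ has $k$ disjoint wells, then adding a suitable small linear function to the objective gives $k$ strict local minimizers with distinct values.

{\bf (iii)} Let $\Pi$ be a projective subspace and $\rho$ a positive semidefinite form with kernel $\Pi$. If $F$ has $k$ strict local minimizers on $S\cap\Pi$, then $(a+\kappa\rho)/\ell^2$ has $k$ disjoint wells on $S$ for all large $\kappa$. Hence $m(S')\leq m(S)$ for every open subset $S'$ of $S\cap\Pi$.

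{\bf (iv)} If $(P)$ has at most $k$ local-nonglobal minimizers for a dense set of data, then it has at most $k$ strict ones for all data. The latter property implies $m(S)\leq k+1$.
\end{lemma}

\begin{proof}
For (i), intersect the chart with small closed balls around the minimizers. The other claims are immediate from the definition.

(ii) For a compact subset $W$ of the chart, the concave function $b\mapsto\min_{z\in W}(a(z)+b^Tz)$ is differentiable almost everywhere. Where it is, the minimum point is unique. Choose a small $b$ with this property for each of the wells and for each union of two of them.

(iii) Around each minimizer $z_i$ take a small closed ball $B_i$, so that the balls are disjoint, $S\cap B_i$ is compact, and $F>F(z_i)$ on $S\cap\Pi\cap\partial B_i$. By compactness, $a+\kappa\rho>a(z_i)$ on $S\cap\partial B_i$ for large $\kappa$. The last claim follows from (ii).

(iv) Given $k+1$ strict local-nonglobal minimizers, take their wells and one point whose value is below all of them. This configuration survives a small change of the data, and it gives $k+1$ local-nonglobal minimizers. Finally, by (i) and (ii), $k+2$ strict local minimizers would lead to $k+1$ strict nonglobal ones.
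\end{proof}

The next lemma shows that $m(S)$ also counts local minimizers on one fixed feasible set, the cone $\hat S$.

\begin{lemma}\label{le:cone}
Let $S$ lie in no hyperplane, and let $g=a-2\ell$.

{\bf (i)} If $\ell=0$, then $g$ has at most one strict local minimizer on $\hat S$, and it is global.

{\bf (ii)} If $\ell\neq0$, the strict local minimizers of $g$ on $\hat S$ correspond bijectively to those of $F=a/\ell^2$ on $S$ at which $F>0$. If also $S\setminus\{\ell=0\}$ is dense in $S$, then nonglobal ones for $g$ give nonglobal ones for $F$.
\end{lemma}

\begin{proof}
Restrict $g$ to lines through the origin. At a strict local minimizer $z\neq0$ we get $a(z)=\ell(z)>0$. If $0$ is a local minimizer, then $\ell$ vanishes on $\hat S$, so $\ell=0$ and $0$ is global by homogeneity. This proves (i).

Where $\ell\neq0$ and $F>0$, the point of $S$ and the value of $\ell$ are coordinates on $\hat S$, and
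\[
g=F\ell^2-2\ell=F\,(\ell-1/F)^2-1/F .
\]
This gives the bijection. If $F\geq F_0>0$ everywhere, then $g\geq-1/F_0$ wherever $\ell\neq0$, and on all of $\hat S$ under the density assumption. So global minimizers of $F$ correspond to global minimizers of $g$.
\end{proof}

Adding a large multiple of $\ell^2$ to $a$ makes finitely many given values of $F$ positive. If the objective is strictly convex, it also makes $a$ positive definite. Thus $m(S)$ is the largest number of strict local minimizers of a quadratic function on $\hat S$, and strictly convex instances of $(P)$ give nearest-point problems on $\hat S$.

We next recall the varieties of minimal degree. The \emph{Veronese surface} is the image of the projective plane under the six quadratic monomials, and it has $c=3$. For positive integers $d_1,\dots,d_k$ with sum $d$, the \emph{nonsingular scroll} consists of the points
\begin{equation}\label{eq:scroll}
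\big(y_is^{d_i},\,y_is^{d_i-1}t,\,\dots,\,y_it^{d_i}\big)_{i=1,\dots,k}.
\end{equation}
It has dimension $k$, degree $d$ and codimension $d-1$. For $k=1$ it is the \emph{rational normal curve}.

\begin{lemma}[Del Pezzo, Bertini; see {\cite[Theorem 1]{eh}}]\label{le:class}
If $X$ is a real variety of minimal degree, then $\R^{N+1}=U\oplus L$ and $\hat X=\hat Y\oplus L$, where $Y$ is a nonsingular real variety in the projective space of $U$, of the same degree and codimension. In suitable real coordinates, $Y$ is a quadric, the Veronese surface or a nonsingular scroll.
\end{lemma}

\begin{proof}
Over $\mathbb C$ this is the cited theorem, so we only explain why the coordinates can be real. The vertex $L$ is invariant under conjugation, and we take a real complement $U$. Then $Y$ has Zariski-dense real points and is embedded by a complete linear system $|H|$. Quadrics need no comment. A real form of a projective space that has a real point is the standard one, which settles the Veronese surface. On a scroll of dimension $k$ and degree $d\geq3$, the class $K_Y+kH$ is $d-2$ times that of a fibre, so the ruling is defined over $\R$. Its base has a real point and is therefore the real projective line. The direct image of $\mathcal O_Y(H)$ splits into line bundles over $\R$ \cite{hm}, and this gives \eqref{eq:scroll}.
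\end{proof}

\section{The number of the local-nonglobal minimizers}\label{sec:upper}
We treat the three families of Lemma \ref{le:class} in turn. The arguments differ, but each gives the bound $2c$.

\subsection{On curves and scrolls}
On the scroll \eqref{eq:scroll} we have $a=y^TA(s,t)y$ and $\ell=b(s,t)^Ty$. The entries $A_{ij}=A_{ji}$ and $b_i$ are arbitrary binary forms of degrees $d_i+d_j$ and $d_i$. By the Riemann--Hurwitz formula, a rational function of degree $2d$ has $4d-2$ critical points on the Riemann sphere, counted with multiplicity.

\begin{lemma}\label{le:curve}
On the rational normal curve of degree $d\geq2$, a generic $(P)$ has at most $2d-1$ local minimizers. If it has $2d-1$, then $\ell$ has $d$ real zeros on the curve, $a>0$ at all of them, and one of the minimizers is global.
\end{lemma}

\begin{proof}
Generically $F=A/b^2$ has degree $2d$ and has $d$ distinct double poles. So at most $3d-2$ of its critical points are not poles. Let $n_-$ and $n_+$ count its local minimizers and maximizers on $\RP^1$, and let $r_\pm$ count the real poles at which $F\to\pm\infty$. Going round the circle gives $n_-+r_-=n_++r_+$. Hence
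\[
2n_-=n_-+n_++r_+-r_-\leq3d-2+r_+-r_-\leq4d-2 .
\]
Equality forces $r_+=d$, and then $F$ attains its infimum.
\end{proof}

\begin{lemma}\label{le:scroll}
On a nonsingular scroll of degree $d$ and dimension $k\geq2$, a generic $(P)$ has at most $2d-2$ local-nonglobal minimizers.
\end{lemma}

\begin{proof}
Generically $b(s,t)\neq0$ on $\RP^1$, so the chart is a bundle over $\RP^1$ with affine fibres $\{y\ |\ b^Ty=1\}$. Consider the binary forms of degree $2d$
\[
D_0=\det A,\qquad D_1=b^T\operatorname{adj}(A)\,b=\|b\|^2\det(A|_{b^\perp}).
\]
They are generically coprime, because they are coprime when $A$ is diagonal and the forms $A_{11},\dots,A_{kk},b_1,\dots,b_k$ are pairwise coprime. So $R=D_0/D_1$ has degree $2d$.

A stationary point $y$ of $F$ on a fibre satisfies $Ay=F(y)b$. Multiplying by $b^T\operatorname{adj}(A)$ gives $D_0=F(y)D_1$. By coprimality, $D_1\neq0$ there and $F(y)=R$. Let $\Omega\subseteq\RP^1$ be the open set where $A$ is positive definite on $b^\perp$. Over $\Omega$, each fibre has a unique minimizer, which varies continuously. At a local minimizer of $(P)$, the form $A|_{b^\perp}$ is positive semidefinite and nonsingular. Therefore the local minimizers of $(P)$ project injectively to local minimizers of $R$ in $\Omega$.

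If $\Omega=\RP^1$, then $R$ has no real pole and so has at most $2d-1$ local minimizers. The lowest of them gives a global minimizer of $(P)$.

Otherwise $\Omega$ is a union of open intervals. At an endpoint $D_1=0$, so $|R|\to\infty$. Within $\Omega$, the function $R$ is bounded above near the endpoint by the value of $F$ on a continuous local section of the bundle. Hence $R\to-\infty$. Each interval thus contains one more local maximizer of $R$ than it contains local minimizers. Since $R$ has at most $4d-2$ critical points, it has at most $2d-2$ local minimizers in $\Omega$.
\end{proof}

\subsection{On the Veronese surface}

\begin{lemma}\label{le:veronese}
On the Veronese surface, a generic $(P)$ has at most six local-nonglobal minimizers.
\end{lemma}

\begin{proof}
Regard $a$ as a quartic form and $\ell$ as a quadratic form in $x\in\R^3$. Generically the conic $\ell=0$ is nonsingular, it meets $a=0$ transversally, and all real critical points of $F$ are nondegenerate. At a critical point, $\nabla a$ is parallel to $\nabla\ell$. Over $\mathbb C$ we may take $\ell=x^Tx$, and a generic ternary quartic has $13$ eigenvectors up to scaling \cite{cs}. So the numbers $n_-,n_0,n_+$ of local minimizers, saddles and local maximizers satisfy $n_-+n_0+n_+\leq13$.

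Put $\alpha=a/\|x\|^4$ and $\beta=\ell/\|x\|^2$. The $1$-form
\[
\omega=\beta\,d\alpha-2\alpha\,d\beta
\]
is smooth on $\RP^2$ and equals $\beta^3dF$ off the conic. Its zeros are the critical points of $F$ and the real points with $\alpha=\beta=0$, of which there are $j$, say. At the latter, $(\alpha,\beta)$ are local coordinates and the Jacobian of $(\beta,-2\alpha)$ is $2$, so the index is $+1$. The Poincar\'e--Hopf theorem gives $n_--n_0+n_++j=1$. Consequently
\[
2(n_-+n_+)\leq14-j .
\]
Suppose that $n_-\geq7$. Then $n_-=7$ and $n_+=j=0$. The real conic is empty or connected, and $a$ has no zero on it. If it were empty, or if $a<0$ on it, $F$ would have a maximizer. So $a>0$ on it, $F$ attains its infimum, and one of the seven local minimizers is global.
\end{proof}

\subsection{On quadrics and cones}
We use two known results. Finsler's theorem \cite{finsler} says that if $x^TA_0x>0$ whenever $x\neq0$ and $x^TA_1x=0$, then $A_0+\mu A_1\succ0$ for some $\mu\in\R$. Under that conclusion, $(GTRE)$ has at most two local-nonglobal minimizers \cite[Theorem 3.10]{azy}. For a quadric $X$ we therefore know:
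\begin{equation}\label{eq:azy}
a>0\mbox{ on }X(\R)\cap\{\ell=0\}\ \Longrightarrow\ (P)\mbox{ has at most two local-nonglobal minimizers.}
\end{equation}
A penalty term reduces the general case to this one.

\begin{lemma}\label{le:quadric}
On a nonsingular quadric $X$ with $N\geq2$, the problem $(P)$ has at most two strict local-nonglobal minimizers.
\end{lemma}

\begin{proof}
Suppose there are three. Take disjoint wells $W_1,W_2,W_3$ around them and a point at which $F$ is below $F_*=\min_{W_1\cup W_2\cup W_3}F$. Choose $z_i\in W_i$ with
\begin{equation}\label{eq:below}
F(z_i)<\min_{\partial W_i}F,\qquad i=1,2,3,
\end{equation}
so that no two are orthogonal for the form defining $X$. Their Gram matrix has zero diagonal and nonzero off-diagonal entries, so it is nonsingular. Hence they span a plane $\Pi$ that meets $X$ in a nonsingular conic.

Perturb $(a,\ell)$, keeping all these strict inequalities, so that $\{\ell=0\}$ is not tangent to $X$ and the data are generic on the conic. By \eqref{eq:below}, the sets $W_i\cap\Pi$ are wells on the conic. Put $Z=X(\R)\cap\{\ell=0\}$. Lemma \ref{le:curve} with $d=2$ shows that $a>0$ on $Z\cap\Pi$.

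Let $\rho\succeq0$ have kernel $\Pi$, and put $a_\kappa=a+\kappa\rho$ and $F_\kappa=a_\kappa/\ell^2$. Then $a_\kappa>0$ on $Z$ for large $\kappa$, but not for $\kappa=0$, by \eqref{eq:azy}. So there are $\kappa_0\geq0$ and $u\in Z$ such that $a_{\kappa_0}(u)=0$, while $a_\kappa>0$ on $Z$ for all $\kappa>\kappa_0$.

We may assume that the differential of $a_{\kappa_0}$ along $X$ at $u$ is nonzero. If it is zero, add $\varepsilon\ell\lambda$ to $a$, where $\lambda$ is linear and $\lambda(u)\neq0$. This changes nothing on $Z$, and it preserves \eqref{eq:below} for small $\varepsilon$.

Now take a smooth path in $X(\R)$ starting at $u$, on whose initial velocity $da_{\kappa_0}<0$ and $d\ell\neq0$. Along it, $F_{\kappa_0}\to-\infty$ at $u$. Hence $F_{\kappa_0}$ takes a value below $F_*$, and so does $F_\kappa$ for some $\kappa>\kappa_0$. On the other hand $F_\kappa\geq F$, with equality at each $z_i$. So the $W_i$ are wells of $F_\kappa$ on which $F_\kappa\geq F_*$. They contain three local-nonglobal minimizers of $F_\kappa$, contradicting \eqref{eq:azy}.
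\end{proof}

\begin{theorem}\label{th:upper}
Let $X$ be a real variety of minimal degree and codimension $c$. Then every problem $(P)$ on $X(\R)$ has at most $2c$ strict local-nonglobal minimizers, and $m(X)\leq2c+1$.
\end{theorem}

\begin{proof}
By Lemma \ref{le:wells}(iv), the first claim suffices. For nonsingular $X$ it follows from Lemmas \ref{le:wells}(iv), \ref{le:class} and \ref{le:curve}--\ref{le:quadric}.

In general, write $\hat X=\hat Y\oplus L$ as in Lemma \ref{le:class}, and put $L_0=L\cap\ker\ell$. The fibres of the projection of the chart to $U$ are cosets of $L_0$. If a strict local minimizer exists, then $a$ is positive definite on $L_0$. Each fibre then has a unique minimizer, which depends affinely on the base point. The minimum value is a quadratic function on the image of the chart, and the strict local-nonglobal minimizers of $(P)$ project injectively to strict local-nonglobal minimizers of this function.

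If $\ell$ vanishes on $L$, the image is a chart of $Y(\R)$ and we are done. Otherwise the image is $\hat Y$. Since $Y$ is nonsingular, each nonempty open subset of $Y(\R)$ is Zariski dense, and so lies in no hyperplane. Lemma \ref{le:cone} therefore reduces this case to $Y$ as well.
\end{proof}

Local-nonglobal minimizers matter in practice because further constraints may cut off the global one. The theorem carries over to that situation.

\begin{corollary}
If $s$ linear inequalities are added to a problem $(P)$ on a real variety of minimal degree, the resulting problem has at most $(2c+1)2^s$ strict local minimizers.
\end{corollary}

\begin{proof}
Those with a given active set are strict local minimizers on one linear section of $X(\R)$. Apply Lemma \ref{le:wells}(iii).
\end{proof}

\section{Construction of the local minimizers}\label{sec:lower}
By Lemma \ref{le:wells}(iii), it is enough to produce local minimizers on a curve section of the feasible set. Such a section lies in a projective space of dimension $d=c+1\geq2$.

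\subsection{On curves}
In this subsection $C\subset\RP^d$ lies in no hyperplane, and is either an arc or the real locus of a real variety of dimension one. The following lemma is the source of all our lower bounds.

\begin{lemma}\label{le:split}
Let $P_1,\dots,P_j$ be linearly independent nonsingular points of $C$ at which $\ell$ has simple zeros. Let $q$ be a quadratic form such that $G=q/\ell^2$ extends analytically to each $P_i$, with nonzero derivative there. If $G$ has $k$ disjoint wells, then some $a/\ell^2$ has $k+2j$ disjoint wells. Moreover, given linear forms $\lambda_i$ with $\lambda_i(P_i)\neq0$ and $\lambda_i(P_{i'})=0$ for $i'\neq i$, one can take
\[
a=q+\sum_{i=1}^j(\alpha_i\lambda_i^2+\beta_i\lambda_i\ell),\qquad\alpha_i>0 .
\]
\end{lemma}

\begin{proof}
The function $x_i=\lambda_i/\ell$ has a simple pole at $P_i$ and is regular at the other $P_{i'}$. So $u=1/x_i$ is a local coordinate at $P_i$. Multiply $\lambda_i$ by a nonzero constant so that $G=G(P_i)+u+O(u^2)$. For $\varepsilon>0$ put
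\[
F_\varepsilon=G+\sum_{i=1}^j(7\varepsilon^2x_i+3\varepsilon^3x_i^2).
\]
Near $P_i$, substitute $u=\varepsilon v$. As $\varepsilon\to0$,
\[
\frac{F_\varepsilon-G(P_i)}{\varepsilon}\longrightarrow\psi(v)=v+\frac7v+\frac3{v^2},
\]
uniformly on compact subsets of $\R\setminus\{0\}$. Since $\psi'(v)=(v+2)(v+1)(v-3)/v^3$, the function $\psi$ has strict local minimizers at $-1$ and $3$. So for small $\varepsilon$ the function $F_\varepsilon$ has two disjoint wells near each $P_i$, and they shrink to $P_i$. The $k$ wells of $G$ persist and stay away from these points.
\end{proof}

It remains to find a suitable $G$. Let $2d+1+e$ be the dimension of the space of quadratic forms restricted to $C$. We call a tuple $(P_1,\dots,P_d)$ of distinct nonsingular points \emph{good} if the following hold, with orders of vanishing taken along $C$.
\begin{itemize}
\item[(G1)] For each $i\leq d$, no nonzero linear form vanishes at $P_1,\dots,P_d$ and to order at least two at $P_i$.
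\item[(G2)] For each $i\leq d-1$, no nonzero linear form vanishes at $P_1,\dots,P_{d-1}$ and to order at least three at $P_i$.
\item[(G3)] If $e\geq1$, then for each $i\leq d$, vanishing to order four at $P_i$ and to order two at the other points imposes $2d+2$ independent conditions on quadratic forms.
\end{itemize}
By (G1), a good tuple spans a hyperplane $\{\ell=0\}$, and $\ell$ has a simple zero at each $P_i$. Let $Q$ be the space of quadratic forms that vanish to order at least two at $P_1,\dots,P_d$. If $e\geq1$, then by (G3) there is, for each $i$, a member of $Q$ of order exactly three at $P_i$. Hence
\begin{equation}\label{eq:Q}
\mbox{if $e\geq1$ and $q\in Q$ is generic, then $q/\ell^2$ has nonzero derivative at every $P_i$.}
\end{equation}

Part (ii) of the next lemma is a local form of Castelnuovo's lemma \cite[Chapter III]{acgh}.

\begin{lemma}\label{le:arc}
Let $C$ be an arc.

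{\bf (i)} It has a subarc on which every Hermite interpolation problem with at most $d+1$ conditions is solvable by a linear form, and every one with at most $2d+1+e$ conditions by a quadratic form. Any $d$ distinct points of this subarc form a good tuple.

{\bf (ii)} We have $e\geq0$. If $e=0$, then $C$ lies on a rational normal curve of degree $d$.
\end{lemma}

\begin{proof}
The Wronskian of linearly independent analytic functions is not identically zero. Choose a point where it is nonzero both for the linear forms and for the quadratic forms on $C$. By Rolle's theorem and compactness, a nonzero member of either space has, near this point, fewer zeros than the dimension of that space, counted with multiplicity. This proves (i).

At the same point, the linear forms have a basis with orders of vanishing $0,\dots,d$. Divide by the last one to get functions $u_0=1,u_1,\dots,u_d$, where $u_i$ has a pole of order exactly $i$. Their pairwise products have all pole orders from $0$ to $2d$, so $e\geq0$. Let $e=0$ and $j\leq d$. Then the elements of the span of the products with pole order at most $j$ form a space of dimension $j+1$, which must be $\operatorname{span}(u_0,\dots,u_j)$. This space contains $u_1u_{j-1}$, so by induction it equals $\operatorname{span}(1,u_1,\dots,u_1^j)$. Taking $j=d$ proves (ii) near the point, and then on all of $C$ by analyticity.
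\end{proof}

\begin{lemma}\label{le:convex}
Let $P_1,\dots,P_r$, with $r\geq d$, be zeros of $\ell$ on $C$, any $d$ of which form a good tuple. Then some strictly convex objective on this chart has $r+d-1$ disjoint wells.
\end{lemma}

\begin{proof}
Choose linear forms $\lambda_1,\dots,\lambda_d$ dual to the basis $P_1,\dots,P_d$ of $\ker\ell$, and put $x=\lambda_d/\ell$. For $i\geq d$, the points $P_1,\dots,P_{d-1},P_i$ are independent, so $\lambda_d(P_i)\neq0$ and $x$ has a simple pole at $P_i$. For $i<d$, the function $x$ is regular at $P_i$. Its derivative there is nonzero, by (G2) applied to $\lambda_d-x(P_i)\ell$.

Take $G=(x-\tau)^2$ with $\tau$ large. It has nonzero derivative at $P_1,\dots,P_{d-1}$. It also has an isolated zero near each of $P_d,\dots,P_r$, and hence $r-d+1$ disjoint wells. Lemma \ref{le:split} with $j=d-1$ gives $r+d-1$ disjoint wells. On $\ker\ell$ the resulting form is $\lambda_d^2+\sum_{i<d}\alpha_i\lambda_i^2$, which is positive definite.
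\end{proof}

The last proof spends one of the $d$ points on making $G$ nonconstant. Unless $C$ lies on a rational normal curve, this is unnecessary.

\begin{lemma}\label{le:extra}
If $C$ is an arc, then $m(C)\geq2d-1$. If $e\geq1$, then $m(C)\geq2d+\lfloor e/2\rfloor$.
\end{lemma}

\begin{proof}
Take $P_1,\dots,P_d$ on the subarc of Lemma \ref{le:arc}(i). The first claim follows from Lemma \ref{le:convex} with $r=d$ and Lemma \ref{le:wells}(ii).

For the second, choose $e+1$ further points of the subarc, all on one side of the $P_i$. The form $\ell$ has no zeros on the subarc other than the $P_i$. By interpolation there is $q\in Q$ for which $q/\ell^2$ takes the values $1,0,1,0,\dots$ at the new points, in order. This nonconstant analytic function has at least $\lfloor e/2\rfloor$ strict local minimizers, and hence as many disjoint wells. Perturb $q$ within $Q$ so that \eqref{eq:Q} applies. Then use Lemma \ref{le:split} with $j=d$, followed by Lemma \ref{le:wells}(ii).
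\end{proof}

\subsection{On algebraic varieties}
The \emph{real degree} of a real variety $X$ is the largest number of real points in a transversal intersection of $X$ with a real projective subspace of dimension $c$.

\begin{theorem}\label{th:lower}
Let $X$ be a real variety of codimension $c$, degree $\delta$ and real degree $r$.

{\bf (i)} We have $r\geq c+1$, and some $(P)$ on $X(\R)$ with a strictly convex objective has $r+c$ strict local minimizers with distinct values.

{\bf (ii)} If $\delta=c+1$, then $m(X)=2c+1$.

{\bf (iii)} If $\delta>c+1$, then $m(X)\geq2c+3$, and also $m(X)\geq2c+2+\lfloor\frac12\min\{\delta-c-1,\,c\}\rfloor$.
\end{theorem}

\begin{proof}
By Bertini's theorem \cite[Lecture 18]{harris}, a generic subspace $\Pi$ of dimension $d$ meets $X$ in a reduced irreducible curve $\Gamma$ of degree $\delta$ that spans $\Pi$. Since $X$ has a nonsingular real point, we can choose $\Pi$ real and such that $\Gamma(\R)$ contains an arc. The hyperplane of $\Pi$ through a good tuple on this arc has $d$ transversal real intersections with $\Gamma$, and so do all nearby hyperplanes. Thus $r\geq d$.

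Having a transversal intersection with $r$ real points is an open condition. So we may choose the generic real $\Pi$ anew, in such a way that a nonempty open set of its real hyperplanes meet $\Gamma$ transversally with exactly $r$ real points. Put $C=\Gamma(\R)=X(\R)\cap\Pi$. Every arc in $C$ is Zariski dense in $\Gamma$, and so has the same $e$ as $C$.

Conditions (G1)--(G3) are Zariski open on $\Gamma^d$, and they can be met by Lemma \ref{le:arc}(i). The tuples that are not good therefore form a set of dimension at most $d-1$. By the general position theorem \cite[Chapter III]{acgh}, any $d$ points of a generic hyperplane section of $\Gamma$ are independent, and so determine the hyperplane. Hyperplanes of $\Pi$ form a family of dimension $d$. Hence any $d$ points of a generic hyperplane section form a good tuple. Fix such a real hyperplane $\{\ell=0\}$ with real intersection points $P_1,\dots,P_r$.

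(i) Lemma \ref{le:convex} gives $r+c$ disjoint wells on $C$. Apply parts (ii), (iii) and again (ii) of Lemma \ref{le:wells}. For large $\kappa$, the penalized objective is strictly convex in the whole chart.

(ii) This follows from (i) and Theorem \ref{th:upper}.

(iii) Any $\min\{\delta,2d-1\}$ of the complex points of $\Gamma\cap\{\ell=0\}$ impose independent conditions on quadratic forms. Indeed, each of them is avoided by two hyperplanes that together contain the others. The multiples of $\ell$ form a space of dimension $d+1$ and vanish at all these points. So $2d+1+e\geq d+1+\min\{\delta,2d-1\}$, that is,
\[
e\geq\min\{\delta-c-1,\,c\}\geq1 .
\]
Lemma \ref{le:extra}, applied to an arc of nonsingular points of $C$, gives the second bound.

If $r\geq d+2$, the first bound follows from (i). So let $r\in\{d,d+1\}$, and take a generic $q$ in the space $Q$ of the tuple $(P_1,\dots,P_d)$. When $r=d+1$, we can arrange that $q(P_{d+1})>0$. To see this, let $\lambda_1,\dots,\lambda_d$ be dual to $P_1,\dots,P_d$. The product $\lambda_1\lambda_2$ vanishes at these points, and by general position it does not vanish at $P_{d+1}$. Subtracting a suitable combination of the forms $\lambda_i\ell$ puts it in $Q$ without changing its value at $P_{d+1}$.

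Now $G=q/\ell^2$ is continuous on the compact set $C$, except that it tends to $+\infty$ at $P_{d+1}$ when that point is present. So $G$ attains its minimum. By \eqref{eq:Q}, a minimum point is none of $P_1,\dots,P_d$, and $G$ is nonconstant. As $\Gamma$ is irreducible, the level sets of $G$ are finite, so the minimum point is a strict local minimizer. Lemma \ref{le:split} with $k=1$ and $j=d$ gives $2d+1=2c+3$ disjoint wells on $C$. Lemma \ref{le:wells} completes the proof.
\end{proof}

\begin{remark}\label{rm:tight}
By (i), both bounds of Theorem \ref{th:upper} are {\bf tight} on every real variety of minimal degree. The bound $2c+3$ is also {\bf tight}, for every $c$. Let $X$ be the closure of the cuspidal curve $(1:t^2:t^3:\dots:t^{c+2})$, which has codimension $c$ and degree $c+2$. Its parametrization is bijective over $\mathbb C$, and so it is a homeomorphism from $\RP^1$ onto $X(\R)$. It turns each $(P)$ on $X$ into a problem $(P)$ on the rational normal curve of degree $c+2$. Thus $m(X)\leq2c+3$.
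\end{remark}

Combining Theorems \ref{th:upper} and \ref{th:lower} with Lemmas \ref{le:wells}(iv) and \ref{le:cone} and with \cite[Theorem 1.1]{bsv}, we obtain the following characterization.

\begin{corollary}\label{co:equiv}
For a real variety $X$ of codimension $c$, the following are equivalent.
\begin{itemize}
\item[\bf (i)] Every $(P)$ on $X(\R)$ has at most $2c$ strict local-nonglobal minimizers.
\item[\bf (ii)] Every quadratic function has at most $2c+1$ strict local minimizers on $\hat X$.
\item[\bf (iii)] Every quadratic function has at most $2c+2$ strict local minimizers on $\hat X$.
\item[\bf (iv)] The S-lemma holds on $X$.
\item[\bf (v)] $X$ has minimal degree.
\end{itemize}
\end{corollary}

\begin{example}
Consider the nearest matrix of rank at most one, in a norm given by an arbitrary inner product, and let $n\geq2$. The largest possible number of strict local minimizers, over all data and all such norms, is exactly $2n-1$ for $2\times n$ matrices. It is also $2n-1$ for $2\times n$ Hankel matrices, and it is $7$ for symmetric $3\times3$ matrices. The feasible sets are the cones over a scroll, a rational normal curve and the Veronese surface.
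\end{example}

\begin{remark}
The lower bounds concern the cone $\hat X$, or all charts together, and not a single prescribed chart. On the plane curve $y=x^3$, a quadratic function is a polynomial in $x$ of degree at most six, and so has at most three strict local minimizers. Yet this curve is a chart of the cuspidal cubic, for which $m=5$. Also, the objectives in Theorem \ref{th:lower}(iii) are not claimed to be convex.
\end{remark}

\subsection{On analytic manifolds}
We finally drop the assumption that the feasible set is algebraic. Let $M\subset\RP^N$ be a connected real-analytic submanifold of dimension $k$ and codimension $c\geq1$ that lies in no hyperplane. By analyticity, no nonempty open subset of $M$ lies in a hyperplane. We first need a local substitute for Bertini's theorem.

\begin{lemma}\label{le:section}
There are a subspace $\Pi$ of dimension $d$ and an arc $C\subseteq M\cap\Pi$ such that $\Pi$ is transversal to $M$ along $C$, and $C$ spans $\Pi$.
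\end{lemma}

\begin{proof}
The case $k=1$ is trivial. For $k\geq2$, work in an affine chart. Among all transversal pairs $(\Pi,C)$, choose one for which the space $E$ of affine functions restricted to $C$ has the largest dimension. Suppose that $C$ does not span $\Pi$.

Write $\Pi=\{\lambda=0\}$ with $\lambda=(\lambda_1,\dots,\lambda_{k-1})$ affine. After shrinking $C$, we have analytic coordinates $(t,\lambda)$ on $M$ near $C$. Let $g$ be any affine function that vanishes on $C$ but not on $\Pi$. It is not identically zero on $M$, so
\[
g=H(t,\lambda)+O(\|\lambda\|^{\nu+1}),
\]
where $H\neq0$ is homogeneous of some degree $\nu\geq1$ in $\lambda$.

Take $\beta\in\R^{k-1}$ and an affine function $s$. For small $\varepsilon$, the subspace $\{\lambda=\varepsilon s\beta\}$ cuts $M$ transversally in a nearby arc, parametrized by $t$. On that arc, $\varepsilon^{-\nu}g$ tends to $s^\nu H(\cdot,\beta)$ as $\varepsilon\to0$. Linear independence is an open condition, so the maximality of $\dim E$ gives
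\[
s^\nu H(\cdot,\beta)\in E\qquad\mbox{for all }s\in E\mbox{ and }\beta\in\R^{k-1}.
\]

Suppose that $\nu\geq2$. By polarization, and since $1\in E$, the span of the powers $s^\nu$ contains all products of two members of $E$. Comparing orders of vanishing at a point shows that this span has dimension at least $2\dim E-1>\dim E$. That is impossible, because multiplication by a nonzero $H(\cdot,\beta)$ is injective.

So $\nu=1$ for every choice of $g$. Then all powers of $H(\cdot,\beta)$ lie in the finite-dimensional space $E$, and $H(\cdot,\beta)$ is constant. Thus $H$ is a combination of the $\lambda_i$ with constant coefficients. But now $g-H$ is another admissible choice of $g$, and it has $\nu\geq2$. This is a contradiction.
\end{proof}

\begin{theorem}\label{th:rigid}
Let $M\subset\RP^N$ be a connected real-analytic submanifold of codimension $c\geq1$ that lies in no hyperplane. Then $m(M)\geq2c+1$. Equality holds if and only if $M$ is an open subset of $X(\R)$ for a real variety $X$ of codimension $c$ and minimal degree.
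\end{theorem}

\begin{proof}
The inequality follows from Lemmas \ref{le:section}, \ref{le:extra} and \ref{le:wells}(iii). The ``if'' part then follows from Theorem \ref{th:upper}.

Assume that $m(M)=2c+1$, and take $(\Pi,C)$ from Lemma \ref{le:section}. In an affine chart, choose $P\in C$ at which the first $d$ derivatives of $C$ are linearly independent. This independence and the transversality persist for subspaces $\Pi'$ near $\Pi$, at points of $M\cap\Pi'$ near $P$. Each resulting arc $C'$ spans its $\Pi'$ and has $m(C')\leq m(M)=2d-1$. By Lemmas \ref{le:extra} and \ref{le:arc}(ii),
\begin{equation}\label{eq:rnc}
\mbox{every such arc $C'$ lies on a rational normal curve of degree $d$.}
\end{equation}

We deduce that $M$ is algebraic, in the spirit of the classical theorem on separately algebraic functions \cite{bm}. Put the origin at $P$. Let $T$ be the tangent space of $M$, let $v$ span $T\cap\Pi$, and write $\Pi=\R v\oplus\Lambda$. Then $\R^N=T\oplus\Lambda$, and near $P$ the manifold $M$ is a graph over $T$. Choose a basis of $T$ consisting of vectors close to $v$, and a small open coordinate box around $0$. The graph over any axis-parallel segment of the box is an arc as in \eqref{eq:rnc}. So a polynomial of degree at most $D$ that vanishes at $dD+1$ points of this arc vanishes on all of it.

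Take a product grid of $(dD+1)^k$ points in the box. Applying the last observation to one coordinate after another, we see that a polynomial of degree at most $D$ that vanishes over the grid vanishes over the box, and hence on $M$. The Hilbert function of the Zariski closure $X$ of $M$ is therefore at most $(dD+1)^k$, and $\dim X=k$. Complex-valued analytic functions on the connected manifold $M$ form an integral domain, so $X$ is irreducible. Thus $X$ is a real variety of codimension $c$.

For a generic real $\Pi'$ near $\Pi$, the section $X\cap\Pi'$ is an irreducible curve of degree $\deg X$. It contains an arc of a rational normal curve of degree $d$, by \eqref{eq:rnc}. Hence $\deg X=d=c+1$.

It remains to see that $M$ is open in $X(\R)$. This is clear at nonsingular points of $X$, and by Lemma \ref{le:class} all singular points lie in the vertex. If $M$ contained a point of the vertex, all secant lines of $M$ through it would lie in $X$, and so would the tangent $k$-plane of $M$ there. Then $X$ would be a linear space, which it is not.
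\end{proof}

\begin{thebibliography}{99}
\bibitem{azy} W. Ai, M. Zhang and J. Yuan, \emph{New results on the local-nonglobal minimizers of the generalized trust-region subproblem}, (2024), arXiv:2409.01697.

\bibitem{acgh} E. Arbarello, M. Cornalba, P. A. Griffiths and J. Harris, \emph{Geometry of Algebraic Curves, Volume I}, Springer, 1985.

\bibitem{bsvz} G. Blekherman, R. Sinn, M. Velasco and S. Zhang, \emph{Spurious local minima in nonconvex sum-of-squares optimization}, (2024), arXiv:2411.02208.

\bibitem{bsv} G. Blekherman, G. G. Smith and M. Velasco, \emph{Sums of squares and varieties of minimal degree}, J. Amer. Math. Soc., 29 (2016), pp. 893--913.

\bibitem{bm} S. Bochner and W. T. Martin, \emph{Several Complex Variables}, Princeton University Press, 1948.

\bibitem{cs} D. Cartwright and B. Sturmfels, \emph{The number of eigenvalues of a tensor}, Linear Algebra Appl., 438 (2013), pp. 942--952.

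\bibitem{dhost} J. Draisma, E. Horobe\c{t}, G. Ottaviani, B. Sturmfels and R. R. Thomas, \emph{The Euclidean distance degree of an algebraic variety}, Found. Comput. Math., 16 (2016), pp. 99--149.

\bibitem{eh} D. Eisenbud and J. Harris, \emph{On varieties of minimal degree (a centennial account)}, Proc. Sympos. Pure Math., 46, Part 1 (1987), pp. 3--13.

\bibitem{finsler} P. Finsler, \emph{\"Uber das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen}, Comment. Math. Helv., 9 (1936/37), pp. 188--192.

\bibitem{harris} J. Harris, \emph{Algebraic Geometry: A First Course}, Springer, 1992.

\bibitem{hm} M. Hazewinkel and C. F. Martin, \emph{A short elementary proof of Grothendieck's theorem on algebraic vectorbundles over the projective line}, J. Pure Appl. Algebra, 25 (1982), pp. 207--211.

\bibitem{lucidi} S. Lucidi, L. Palagi and M. Roma, \emph{On some properties of quadratic programs with a convex quadratic constraint}, SIAM J. Optim., 8 (1998), pp. 105--122.

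\bibitem{martinez} J. M. Mart\'{\i}nez, \emph{Local minimizers of quadratic functions on Euclidean balls and spheres}, SIAM J. Optim., 4 (1994), pp. 159--176.

\bibitem{oss} G. Ottaviani, P.-J. Spaenlehauer and B. Sturmfels, \emph{Exact solutions in structured low-rank approximation}, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 1521--1542.

\bibitem{polik} I. P\'olik and T. Terlaky, \emph{A survey of the S-lemma}, SIAM Rev., 49 (2007), pp. 371--418.

\bibitem{swlx} M. Song, J. Wang, H. Liu and Y. Xia, \emph{On local minimizers of nonconvex homogeneous quadratically constrained quadratic optimization with at most two constraints}, SIAM J. Optim., 33 (2023), pp. 267--293.

\bibitem{taati} A. Taati and M. Salahi, \emph{On local non-global minimizers of quadratic optimization problem with a single quadratic constraint}, Numer. Funct. Anal. Optim., 41 (2020), pp. 969--1005.

\bibitem{wsx} J. Wang, M. Song and Y. Xia, \emph{On local minimizers of generalized trust-region subproblem}, (2021), arXiv:2108.13729.

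\bibitem{wx} J. Wang and Y. Xia, \emph{Closing the gap between necessary and sufficient conditions for local nonglobal minimizer of trust region subproblem}, SIAM J. Optim., 30 (2020), pp. 1980--1995.

\bibitem{xws} Y. Xia, S. Wang and R. L. Sheu, \emph{S-lemma with equality and its applications}, Math. Program., 156 (2016), pp. 513--547.
\end{thebibliography}
\end{document}
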